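# Rare-Event Independence Testing via Risk Sets: A Short Proof of Exponential Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiu, Kulkarni, and Sastry introduced a test of whether the state of a dynamical system influences the first occurrence of a rare event, and gave an exponential tail bound for its statistic under the null hypothesis. However, their proof truncates time, estimates the event probability at every remaining step, and relies on the univariate and multivariate Dvoretzky–Kiefer–Wolfowitz inequalities. We give a shorter proof that needs none of these ingredients. We write the statistic as an average over trajectories and apply a single symmetrization bound, proved here in a few lines, $N+1$ times. The resulting constants are explicit and do not depend on how rare the event is.

## I. INTRODUCTION

Accidents and failures are seldom observed at any given time step, so a test of their dependence on a system's state benefits from pooling data across time. Chiu, Kulkarni, and Sastry [1] proposed such a test, which compares two cumulative distribution functions (CDFs) computed from $N$ independent trajectories. Their main theorem states that, under the null hypothesis, the probability that these CDFs differ by more than $\epsilon$ is exponentially small in $N$.

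The difficulty lies in the second CDF. It is a sum over all times of ratios whose random denominators shrink to zero. This raises the following question.

**Main Question (Q):** Can the test be analyzed without controlling an estimation error at each time step?

**Running Example:** Let each trajectory record the traffic flow on a road until the first accident. When an accident occurs on one trajectory, the test compares the flow just before it with the simultaneous flows on all trajectories that were still accident-free. These trajectories form the accident's *risk set*.

We answer **Q** by summing over the $N$ events instead of over time. Under the null hypothesis, each risk set supplies an i.i.d. sample of states. The $k$-th latest event has a risk set of size at least $k$, so its sampling error is on the scale $k^{-1/2}$ or smaller. These scales average to at most $2/\sqrt N$, regardless of when the events occur.

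## II. RELATED WORK

### A. Finite-Sample Analysis of the Test

The only earlier proof known to us is that of [1]. It chooses a cutoff time from bounds on the event probability, splits the error of the second CDF into four terms, and separately controls the number of surviving trajectories at each time before the cutoff. Uniformity in the state comes from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [2] and a multivariate version [3]. In contrast, our proof has no cutoff and no ratio estimates, treats all dimensions at once, and uses no result of [1]–[3].

### B. Risk Sets in Survival Analysis

Comparing each failure with its risk set is the idea behind Cox's score statistic [4] and Schoenfeld's residuals [5]. Related omnibus tests appear in [6], [7]. Closest to our formulation is [8, Eqs. (2)–(5)], which writes a log-rank statistic for time-independent covariates as the difference between an empirical measure of failures and an average of risk-set measures. Our identity (3) is that representation in the present setting, and bounding risk-set sizes by ranks is also routine in this field. The analyses in [6]–[8] are asymptotic, whereas we use these devices to prove the finite-sample theorem of [1].

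### C. Uniform Deviation Bounds

Lemma 1 below is the classical symmetrization and counting argument of Vapnik and Chervonenkis [9], carried out with exponential moments (compare [10]). We claim no novelty for it, and include its proof so that the paper is self-contained.

## III. PRELIMINARIES

We work in the model of [1]. A trajectory consists of states $X_t\in\mathbb R^n$ and event indicators $A_t\in\{0,1\}$, with $X_{t+1}=f(X_t,A_t,W_t)$ for i.i.d. noise $W_t$, and $\mathbb P(A_t=1)\in[p_1,p_2]\subset(0,1)$. Let $T:=\min\{t\ge1:A_t=1\}$. Write $\preceq$ for the coordinatewise order and $\|g\|:=\sup_{x\in\mathbb R^n}|g(x)|$. Define
$$
F_t(x):=\mathbb P(X_{t-1}\preceq x\mid T\ge t),\qquad G_t(x):=\mathbb P(X_{t-1}\preceq x\mid T=t).
$$
The model has two time-invariance assumptions:

- **(A1)** $\mathbb P(T=t\mid X_{t-1}\preceq x,\ T\ge t)$ does not depend on $t$.
- **(A2)** $G_t(x)=\alpha(x)F_t(x)$, where $\alpha(x)>0$ does not depend on $t$.

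Letting every coordinate of $x$ tend to infinity in (A1) shows that $T$ is geometric with parameter $\mathbb P(A_1=1)\in(0,1)$. Thus $T$ is almost surely finite, and $\mathbb P(T=t)>0$ for all $t\ge1$.

**Definition 1.** The null hypothesis $H_0$ is that $\mathbb P(T=t\mid X_{t-1}\preceq x,\ T\ge t)=\mathbb P(T=t\mid T\ge t)$ whenever the left side is defined. By Bayes' rule, this is the same as
$$
G_t=F_t\quad\text{for all }t\ge1. \tag{1}
$$

The test targets the two CDFs
$$
b_1:=\sum_{t\ge1}\mathbb P(T=t)\,G_t,\qquad b_2:=\sum_{t\ge1}\mathbb P(T=t)\,F_t,
$$
of which the first is the CDF of $X_{T-1}$. The null hypothesis is also phrased in [1] as $b_1=b_2$, so we record the equivalence.

**Proposition 1** ([1])**.** *$H_0$ holds if and only if $b_1=b_2$.*

*Proof.* See Appendix A.

## IV. METHODS

### A. Main Algorithm

The data are $N$ i.i.d. trajectories, with states $X^i_t$ and first event times $T_i$. The algorithm of [1] returns $\Delta_N:=\|\hat b_1^N-\hat b_2^N\|$, where
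$$
\hat b_1^N(x):=\frac1N\sum_{i=1}^N\mathbf 1\{X^i_{T_i-1}\preceq x\},
$$
$$
\hat b_2^N(x):=\sum_{t\ge1}\frac{\#\{j:X^j_{t-1}\preceq x,\ T_j\ge t\}}{N}\cdot\frac{\#\{i:T_i=t\}}{\#\{j:T_j\ge t\}}, \tag{2}
$$
and $0/0:=0$. Define the risk set of trajectory $i$, its size, and its empirical CDF by
$$
R_i:=\{j:T_j\ge T_i\},\qquad r_i:=|R_i|,\qquad \hat F^i(x):=\frac1{r_i}\sum_{j\in R_i}\mathbf 1\{X^j_{T_i-1}\preceq x\}.
$$
The $t$-th term of (2) equals $\frac1N\sum_{i:T_i=t}\hat F^i(x)$. Therefore
$$
\hat b_2^N=\frac1N\sum_{i=1}^N\hat F^i. \tag{3}
$$

*Note on the time index.* The pseudocode in [1] prints $X_t$ where (2) has $X_{t-1}$. This is a misprint: the quantity being estimated is defined there with $X_{t-1}$, and the proof there requires that index. With the printed index, the theorem would already fail for $X_t=t$, at $x=0$.

### B. Theoretical Guarantees

Theorem 1 contains the main theorem of [1], with explicit constants. Its proof shows that both empirical CDFs are close to the same random CDF, $\frac1N\sum_iF_{T_i}$.

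**Theorem 1 (*Exponential Consistency, Uniformly in the Event Probability*).** *Suppose $H_0$ holds. Let $M_n(\epsilon):=(n+1)!\,(12/\epsilon)^{2n+2}$. For all $n,N\ge1$ and $\epsilon>0$,*
$$
\mathbb P(\Delta_N>\epsilon)\ \le\ 2(N+1)(2N+1)^n\,e^{-N\epsilon^2/18}\ \le\ M_n(\epsilon)\,e^{-N\epsilon^2/36}. \tag{4}
$$
*In particular, both parts of [1, Theorem 1] hold, with the following continuous, positive functions.*

1. *If $n=1$, then $\mathbb P(\Delta_N>\epsilon)\le C_1(\epsilon)e^{-NC_2(\epsilon)}$, with $C_1=M_1$ and $C_2(\epsilon)=\epsilon^2/36$.*
2. *If $n>1$, then*
$$
\mathbb P(\Delta_N>\epsilon)\le\big[C_3(\epsilon)(N+1)n+C_4(\epsilon)\big]e^{-NC_5(\epsilon)},
$$
*with $C_3=1$, $C_4=M_n$, and $C_5(\epsilon)=\epsilon^2/36$. For every $N$, this remains true with $2$ in place of $N+1$.*

*Proof.* See Appendix B.

**Remark 1.** The same method covers the alternatives discussed in [1, Remark 1]. Let $\delta:=\|b_1-b_2\|$. Whether or not $H_0$ holds,
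$$
\mathbb P(|\Delta_N-\delta|>\epsilon)\le2(N+2)(2N+1)^n\,e^{-N\epsilon^2/72}. \tag{5}
$$
This is also proved in Appendix B. It is not needed for Theorem 1.

## V. RESULTS

Here we examine how the constants depend on the model.

### A. Dependence on the Event Probability

The proof in [1] yields a decay rate of at most $\epsilon^2/(32T_c^2)$, where
$$
T_c=\left\lceil\frac{\ln\big(\epsilon p_1^2/(16p_2)\big)}{\ln(1-p_1)}\right\rceil
$$
is its cutoff time. This rate vanishes as $p_1\to0$, while the rate in (4) involves neither $p_1$ nor $p_2$. Indeed, our proof uses only that the trajectories are i.i.d., that $T<\infty$ almost surely, and that $G_t=F_t$ whenever $\mathbb P(T=t)>0$.

**Running Example:** Take $p_1=0.01$, the null accident probability in the single-link simulation of [1], and $\epsilon=0.1$. Then $T_c>960$, so the earlier rate is below $4\times10^{-10}$. The rate $\epsilon^2/36$ is about $2.8\times10^{-4}$.

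### B. Dependence on the Dimension

In part 2 of Theorem 1, only $C_4$ depends on $n$. Once $N$ is large in terms of $n$ and $\epsilon$, the first bound in (4) allows even $C_4=1$. The statement in [1] does not specify how its constants depend on $n$. For a bound valid at every $N$, some dependence is unavoidable.

**Proposition 2.** *No positive functions $C_3,C_4,C_5$ depending only on $\epsilon,p_1,p_2$ make part 2 of Theorem 1 valid for all $n>1$, all $N$, and all systems satisfying $H_0$.*

*Proof.* See Appendix C.

## VI. CONCLUSION AND FUTURE WORK

Once the statistic of [1] is written as an average over risk sets, its exponential consistency follows from one symmetrization bound and the inequality $\sum_{k\le N}k^{-1/2}\le2\sqrt N$. The proof also shows that the number of trajectories needed for a given accuracy stays bounded as the event becomes rarer, provided each trajectory is observed until its first event. Natural next steps are to treat trajectories whose observation ends earlier, and to sharpen the constants enough to calibrate the test on small datasets.

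## APPENDIX

### A. Preliminaries

**Proof of Proposition 1.** Fix $x$. By (A2), the numbers $G_t(x)-F_t(x)$, $t\ge1$, are all nonnegative or all nonpositive. Their average with the positive weights $\mathbb P(T=t)$ is $b_1(x)-b_2(x)$, which therefore vanishes exactly when they all do. ∎

### B. Methods

Throughout, let $K:=2(2N+1)^n$.

**Lemma 1.** *Let $Y_1,\dots,Y_r\in\mathbb R^n$ be independent, with $1\le r\le N$, and let*
$$
S:=\sup_x\Big|\sum_{j=1}^r\big(\mathbf 1\{Y_j\preceq x\}-\mathbb P(Y_j\preceq x)\big)\Big|.
$$
*Then $\mathbb P(S>u\sqrt r)\le Ke^{-u^2/2}$ for all $u>0$.*

*Proof.* Take an independent copy $(Y_j')$ of $(Y_j)$ and independent uniform signs $\sigma_j$. Put $d_j(x):=\mathbf 1\{Y_j\preceq x\}-\mathbf 1\{Y'_j\preceq x\}$. For $\lambda>0$,
$$
\mathbb Ee^{\lambda S}\ \le\ \mathbb E\sup_xe^{\lambda|\sum_jd_j(x)|}\ =\ \mathbb E\sup_xe^{\lambda|\sum_j\sigma_jd_j(x)|}\ \le\ Ke^{r\lambda^2/2}. \tag{6}
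$$
The first step is Jensen's inequality. The second holds because exchanging $Y_j$ and $Y_j'$ negates $d_j$ and preserves the joint law.

For the third, fix the $2r$ points. They cut each coordinate axis into at most $2r+1$ intervals, so the vector $(d_j(x))_j\in\{-1,0,1\}^r$ takes at most $(2r+1)^n$ values. Bound the supremum by the sum over these values. Averaged over the signs, each term is at most $2\cosh^r\lambda\le2e^{r\lambda^2/2}$.

Markov's inequality applied to (6), with $\lambda=u/\sqrt r$, gives the claim. ∎

**Proof of Theorem 1.** Let $u:=\epsilon\sqrt N/3$ and $\bar F:=\frac1N\sum_iF_{T_i}$.

First, condition on $T_1,\dots,T_N$. The states $X^i_{T_i-1}$ are then independent, with CDFs $G_{T_i}=F_{T_i}$ by (1). By Lemma 1, except with probability at most $Ke^{-u^2/2}$,
$$
\|\hat b_1^N-\bar F\|\le u/\sqrt N. \tag{7}
$$

Second, fix $i$ and condition only on $\{T_i=t,\ R_i=R\}$. This event places a separate condition on each trajectory: $T_i=t$, $T_j\ge t$ for $j\in R\setminus\{i\}$, and $T_j<t$ for $j\notin R$. Hence the states $X^j_{t-1}$, $j\in R$, remain independent. Their CDFs are $F_t$ for $j\ne i$, and $G_t=F_t$ for $j=i$. Apply Lemma 1 and average over $(t,R)$. Except with probability at most $Ke^{-u^2/2}$,
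$$
\|\hat F^i-F_{T_i}\|\le u/\sqrt{r_i}. \tag{8}
$$

Third, list the trajectories by decreasing $T_i$, breaking ties arbitrarily. The risk set of the $k$-th trajectory contains the first $k$, so
$$
\sum_{i=1}^Nr_i^{-1/2}\le\sum_{k=1}^Nk^{-1/2}\le2\sqrt N. \tag{9}
$$

By the union bound, (7) and all $N$ instances of (8) hold except with probability at most $(N+1)Ke^{-u^2/2}$. When they hold, (3) and (9) give
$$
\Delta_N\le\|\hat b_1^N-\bar F\|+\frac1N\sum_{i=1}^N\|\hat F^i-F_{T_i}\|\le\frac{3u}{\sqrt N}=\epsilon.
$$
This proves the first inequality in (4). For the second, use $y^{n+1}\le(n+1)!\,e^y$ with $y=N\epsilon^2/36$:
$$
(N+1)K\le(4N)^{n+1}\le M_n(\epsilon)\,e^{N\epsilon^2/36}.
$$
Parts 1 and 2 follow immediately from (4). ∎

**Proof of Remark 1.** Let $u:=\epsilon\sqrt N/6$. We may assume $u\ge1$, since otherwise the right side of (5) exceeds $1$. Each of the following $N+2$ inequalities fails with probability at most $Ke^{-u^2/2}$.

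- $\|\hat b_1^N-b_1\|\le u/\sqrt N$. This is Lemma 1 for the i.i.d. states $X^i_{T_i-1}$.
- $\|\bar F-b_2\|\le u/\sqrt N$. Given $T_1,\dots,T_N$, draw independent $Y_i$ with CDFs $F_{T_i}$. Unconditionally, the $Y_i$ are i.i.d. with CDF $b_2$. With $S$ as in Lemma 1, we have $N\|\bar F-b_2\|\le\mathbb E[S\mid T_1,\dots,T_N]$. By Jensen's inequality, the moment bound (6), and hence the tail bound, also holds for $N\|\bar F-b_2\|$.
- $\|\hat F^i-F_{T_i}\|\le2u/\sqrt{r_i}$, for each $i$. In the proof of (8), only the state with $j=i$ can now have a CDF other than $F_t$. This adds at most $1/r_i\le u/\sqrt{r_i}$ to the error.

When all of them hold, (3) and (9) give
$$
|\Delta_N-\delta|\le\|\hat b_1^N-b_1\|+\|b_2-\bar F\|+\|\bar F-\hat b_2^N\|\le\frac{6u}{\sqrt N}=\epsilon.\qquad∎
$$

### C. Results

**Proof of Proposition 2.** Take $n=N^2$. Let the states be i.i.d. uniform on $[0,1]^n$, with dynamics $X_{t+1}=W_t$. Let the $A_t$ be i.i.d. fair bits independent of the states. Then (A1), (A2), and $H_0$ hold, and we may take $p_1=1/4$ and $p_2=3/4$.

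Let $x^*$ be the coordinatewise maximum of the $N$ states $X^i_{T_i-1}$, so that $\hat b_1^N(x^*)=1$. Condition on the event times. If $T_j>1$, then $X_0^j$ is independent of those $N$ states, so $X_0^j\preceq x^*$ has probability
$$
\Big(\frac N{N+1}\Big)^{N^2}\le2^{-N}.
$$
Hence, with probability at least $1-N2^{-N}$, no $j$ with $T_j>1$ has $X_0^j\preceq x^*$.

Let $q$ be the fraction of trajectories with $T_i=1$. On the event just described, $\hat F^i(x^*)=q$ for each of these trajectories. By (3), $\hat b_2^N(x^*)\le q^2+1-q$, and so $\Delta_N\ge q(1-q)$. Since $q\to1/2$ in probability, $\mathbb P(\Delta_N>1/5)\to1$ as $N\to\infty$. However, with constants independent of $n$, the bound in part 2 at $\epsilon=1/5$ would be $[C_3(N+1)N^2+C_4]e^{-NC_5}$, which tends to $0$. ∎
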